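# The Exact Complexity of SAGA and SVRG Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many component gradients SAGA Langevin diffusion and SVRG Langevin diffusion need to reach accuracy $\epsilon$ in Wasserstein distance. We work in the tall-data setting of Chatterji, Flammarion, Ma, Bartlett and Jordan (2018), with $N\ge d$ components in dimension $d$ and a fixed condition number. When the strong convexity constant is scaled to one, the answer for both methods is
$$N+N^{3/5}(d/\epsilon)^{2/5}+\sqrt d/\epsilon .$$
The lower bound holds on one example, for every step size, batch size, epoch length and stopping time. Its target is Gaussian, and its components are convex with oscillating gradients. The matching upper bound improves the best previous guarantee for these methods, $N+\sqrt{Nd}/\epsilon$, by a factor of up to $\sqrt N$.

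## 1 Introduction

Gradient noise plays different roles in optimization and in sampling. An optimizer converges to a point, so stored gradients eventually become exact and variance reduction removes the noise. A sampler never stops moving. Its stored gradients are always out of date, and the remaining noise biases the distribution it produces. The cost of a variance-reduced sampler depends on how large that bias is.

Dubey et al. (2016) introduced Langevin samplers based on SAGA and SVRG, which we call SAGA-LD and SVRG-LD. Chatterji et al. (2018) bounded their Wasserstein error for smooth, strongly convex potentials with Lipschitz Hessian. In the units used here, they showed that SAGA-LD needs $\tilde O(N+\sqrt{Nd}/\epsilon)$ gradients. Their bound for SVRG-LD was weaker, and they asked whether the difference was real. Zou, Xu and Gu (2018) then brought the noise term for SVRG-LD down to that of SAGA-LD. These analyses couple the chain to a diffusion through a shared Brownian motion, and so they pay for the standard deviation of the accumulated noise.

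A second line of work shows that centered noise can cost only its variance. This was known for smooth test functions (Vollmer et al., 2016), and Lu, Ye and Zhou (2025) prove such bounds for underdamped versions of SAGA and SVRG. For stochastic gradients without memory, related results hold in relative entropy (Li and Wang, 2022; Das et al., 2023) and in Wasserstein distance (Paulin and Whalley, 2026a,b). To our knowledge, the true Wasserstein complexity of SAGA-LD and SVRG-LD has remained open.

We show that neither the standard deviation nor the variance gives the right answer. Let $a$ be the total variance of the accumulated noise, and let $t\le1$ be the typical age of a stored gradient in diffusion time. In the tall-data regime the worst-case bias due to the noise is of order $a\sqrt t$. This leads to the exponent $2/5$.

### Main Contributions

- We construct an example on which every constant-step tuning of SAGA-LD or SVRG-LD needs $\Omega(N+N^{3/5}(d/\epsilon)^{2/5}+\sqrt d/\epsilon)$ gradients (Theorem 4.1).
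- We prove a matching upper bound for both methods, under the assumptions of Chatterji et al. (Theorem 4.2). The proof spreads each gradient error over all later Gaussian steps, and uses reversibility to show that errors made at different times are nearly orthogonal.
- It follows that the two methods have the same worst-case complexity up to logarithms. This complexity has three regimes (Corollary 4.3).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The $j$th coordinate of $x$ is $x^j$.

**Assumptions on $f$.** The target is $p^*\propto e^{-f}$ on $\mathbb R^d$, with mode $x^*$.

- **(A1) Sum-decomposable:** $f=\frac1N\sum_{i=1}^Nf_i$.
- **(A2) Smoothness:** each $f_i$ is $C^2$, with $\|\nabla^2f_i\|_{\rm op}\le\kappa$.
- **(A3) Strong convexity:** $\nabla^2f\succeq I$.
- **(A4) Hessian Lipschitz:** $\nabla^2f$ is $L$-Lipschitz in operator norm.

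These are the assumptions of Chatterji et al. after a change of units. If their potential $\sum_iF_i$ is $m$-strongly convex, put $f_i(x)=NF_i(x/\sqrt m)$. This multiplies distances by $\sqrt m$ and step sizes by $m$. In their *tall-data regime*, $N\ge d$ and the three regularity constants are proportional to $N$. In our units this gives $\kappa=O(1)$ and $L=O(N^{-1/2})=O(d^{-1/2})$. Note that (A4) concerns only the sum.

**Wasserstein distance.** $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

**Langevin diffusion.** The diffusion $dZ_s=-\nabla f(Z_s)\,ds+\sqrt2\,dB_s$ is reversible with respect to $p^*$.

## 3 Variance Reduction Techniques

Both methods start at a given point $x_0$ and iterate
$$x_{k+1}=x_k-\delta g_k+\sqrt{2\delta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I).$$
At step $k$ they draw a batch $S_k$ of $n$ indices, uniformly with replacement, and set
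$$g_k=\frac1N\sum_{i=1}^N\nabla f_i(x_{\alpha_i(k)})+\frac1n\sum_{i\in S_k}v_{ik}(x),\qquad v_{ik}(x)=\nabla f_i(x_k)-\nabla f_i(x_{\alpha_i(k)}).$$
The methods differ in the *anchor* $\alpha_i(k)$, the time at which the reference gradient of $f_i$ was taken. We write $p^{(T)}$ for the law of $x_T$.

### 3.1 SAGA Langevin MC

Here $\alpha_i(k)$ is the last $l<k$ with $i\in S_l$, or $0$ if there is none. We put $\tau=N/n$.

### 3.2 SVRG Langevin MC

Here $\alpha_i(k)=\tau\lfloor k/\tau\rfloor$ for an epoch length $\tau\ge1$. This is Option II of Chatterji et al., the version used in their experiments.

### 3.3 Common properties

For both methods, the number of component gradients used in $T$ steps satisfies
$$\max\{N,\ nT,\ NT/\tau\}\le \mathrm{Cost}\le N+2nT+NT/\tau. \tag{1}$$
The gradient error is
$$\zeta_k(x)=g_k-\nabla f(x_k)=\frac1n\sum_{i\in S_k}v_{ik}(x)-\frac1N\sum_{i=1}^Nv_{ik}(x).$$
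Given the past, it is an average of $n$ independent centered vectors. We use the notation $v_{ik}(z)$ and $\zeta_k(z)$ for any other sequence $z=(z_k)$ too. The anchors have three further properties.

- **(P1)** They depend only on the batches, and the law of $\alpha_i(k)$ does not depend on $i$. The event $\{\alpha_i(k)=l\}$ is independent of $S_0,\dots,S_{l-1}$. This independence was already used by Dubey et al.
- **(P2)** If $\alpha_i(l)<m\le l$, then $\alpha_i(m)=\alpha_i(l)$.
- **(P3)** If $\tau\ge1$, then $\mathbb E\exp\big((k-\alpha_i(k))/2\tau\big)\le4$. For SAGA this follows from $\mathbb P(k-\alpha_i(k)>j)\le(1-1/N)^{nj}\le e^{-j/\tau}$.

Throughout, we write
$$\eta=\delta/n,\qquad t=\delta\tau,\qquad a=\eta td,\qquad \mathcal C=N+N^{3/5}(d/\epsilon)^{2/5}+\sqrt d/\epsilon .$$

## 4 Convergence Results

We begin with the example. Choose $\sigma_1,\dots,\sigma_N\in\{-1,0,1\}$ with sum zero and at most one equal to zero. Let
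$$f_i(x)=\frac{|x|^2}2+\frac{\sigma_i}{2\omega^2}\sum_{j=1}^d\sin(\omega x^j),\qquad \omega=\Big(\frac d{N\epsilon}\Big)^{1/5},\qquad x_0=(1,\dots,1). \tag{2}$$
Each $\nabla^2f_i$ lies between $\frac12I$ and $\frac32I$, and $p^*=\mathcal N(0,I)$. Thus (A1)–(A4) hold with $\kappa=3/2$ and $L=0$, and $|x_0-x^*|=\sqrt d$.

**Theorem 4.1.** *There are absolute constants $c,d_0>0$ with the following property. Let $N\ge d\ge d_0$ and $0<\epsilon\le1$. Run SAGA-LD or SVRG-LD on example (2), with any values of $\delta$, $n$, $T$ and the epoch length. If $W_2(p^{(T)},p^*)\le\epsilon$, then $\mathrm{Cost}\ge c\,\mathcal C$.*

The tuning may depend on the example. The obstruction is a correlation between coordinates. Once the stored gradients are older than $\omega^{-2}$, each batch pushes all $d$ oscillations in the same direction. This inflates the variance of $\sum_j\sin(\omega x^j)$, although each coordinate separately has almost the right law.

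The next theorem shows that no example is substantially worse.

**Theorem 4.2.** *Let (A1)–(A4) hold. There are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following property. Run SAGA-LD or SVRG-LD with $\delta\le c_\kappa$, $\tau\ge1$ and $t\le1$. Put $\ell=2+\log(1/\delta)$. Then for every $T$,*
$$W_2(p^{(T)},p^*)\le e^{-\delta T/4}\,W_2(p^{(0)},p^*)+C_\kappa\,\delta(\sqrt d+Ld)+C_\kappa\,\ell^{3/2}\,\eta\,t^{3/2}d\,\big(1+\sqrt{\eta d}\big). \tag{3}$$

The second term is the usual discretization error. When $\eta d\le1$, the third is $a\sqrt t$ up to logarithms. The corresponding term in Theorem 4.1 of Chatterji et al. is $\delta\sqrt{Nd}/n=\sqrt a$.

**Corollary 4.3.** *Fix $\kappa\ge3/2$, and let $N\ge d\ge d_0$ and $0<\epsilon\le1$. Consider all problems satisfying (A1)–(A4) with $L\le1/\sqrt d$ and $|x_0-x^*|\le\sqrt d$. For each of SAGA-LD and SVRG-LD, optimally tuned, the worst-case cost of accuracy $\epsilon$ lies between $c\,\mathcal C$ and $C_\kappa\,\mathcal C\log^2(N/\epsilon)$.*

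*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $n=1$, $\tau=N$ and $1/\delta=C'\mathcal C\log(N/\epsilon)$, with $C'$ large in terms of $\kappa$. Then $t\le1$ and $\eta d\le1$. Since $\eta t^{3/2}d=\delta^{5/2}N^{3/2}d$, the last two terms of (3) sum to at most $\epsilon/2$. Also $W_2(p^{(0)},p^*)\le2\sqrt d$, so $T=\lceil4\delta^{-1}\log(4\sqrt d/\epsilon)\rceil$ steps suffice. Now apply (1). ∎

**Comparison of Methods.** Table 1 translates the result into the units of Chatterji et al., where the accuracy is $\epsilon_0=\epsilon/\sqrt N$.

*Table 1: Gradient complexity in the tall-data regime, at fixed $\kappa$ and up to logarithms.*

| Method | Upper bound of Chatterji et al. | Matching upper and lower bounds |
|---|---|---|
| SAGA-LD | $N+\sqrt d/\epsilon_0$ | $N+(Nd/\epsilon_0)^{2/5}+\sqrt{d/N}/\epsilon_0$ |
| SVRG-LD | $N+N^{1/6}\sqrt d/\epsilon_0$ | $N+(Nd/\epsilon_0)^{2/5}+\sqrt{d/N}/\epsilon_0$ |

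There are three regimes.

1. For $\epsilon_0\ge d/N^{3/2}$, a polylogarithmic number of passes over the data suffices. The earlier bounds guaranteed this only for $\epsilon_0\ge\sqrt d/N$.
2. For $d^{1/6}/N^{3/2}\le\epsilon_0\le d/N^{3/2}$, the age of the stored gradients sets the cost, which grows as $\epsilon_0^{-2/5}$.
3. For smaller $\epsilon_0$, discretization sets the cost. Batch size one then needs essentially no more iterations than full-gradient Langevin Monte Carlo.

We return to our units to compare with other algorithms. Hu, Huang and Huang (2021) obtain $\tilde O(N+N^{2/3}d^{1/3}\epsilon^{-2/3})$ for a variance-reduced underdamped method, without (A4). Up to logarithms, our bound for plain SAGA-LD is no larger whenever $\sqrt d/N^2\le\epsilon\le1$. On the other hand, the proximal samplers discussed by Chen et al. (2026) reach high accuracy with $\tilde O(N+\kappa\sqrt{Nd})$ queries. So Theorem 4.1 is a limit on these two Langevin methods, and not on all algorithms.

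## 5 Conclusions

At fixed condition number, the SAGA-LD guarantee of Chatterji et al. can be improved to $\mathcal C$ and no further, and SVRG-LD has the same complexity. We have not determined the sharp dependence on $\kappa$, or the complexity when $d>N$. The example uses a constant step size and components whose third derivatives grow with $\omega$. Whether decreasing step sizes or smoother components lower the exponent $2/5$ remains open.

# Appendix

**Organization of the Appendix.** Appendix A proves Theorem 4.1 and Appendix B proves Theorem 4.2. Appendix C states the standard facts (T1)–(T3) that they use.

## A Proof of the Lower Bound

**Proof Overview and Techniques.** We decompose the variance of $\sum_j\sin(\omega x_T^j)$ into a part due to the Gaussian steps and a part due to the batches. Accuracy forces the second part to be small. Old anchors force it to be large.

In this appendix $c$ and $C$ are absolute constants, and $d_0$ is taken sufficiently large. Let $\mathcal F_k$ be the history before step $k$, and write $\zeta_k=\zeta_k(x)$. Assume that $W_2(p^{(T)},p^*)\le\epsilon$.

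**Step 1: The step size is small and the run is long.** On example (2),
$$x_{k+1}=(1-\delta)x_k-\delta\zeta_k+\sqrt{2\delta}\,\xi_k .$$
Put $\theta=\epsilon/\sqrt d\le1/16$ and $s_k^2=2\delta\sum_{l<k}(1-\delta)^{2l}$. Since $\mathbb Ex_T=(1-\delta)^Tx_0$, comparing means gives $|1-\delta|^T\le\theta$. Hence $\delta<2$, and
$$s_T^2=\frac{1-(1-\delta)^{2T}}{1-\delta/2}\ge(1-\theta^2)(1+\delta/2).$$
The Gaussian and batch increments are orthogonal, so $\sqrt d\,s_T\le\|x_T-\mathbb Ex_T\|_2\le\sqrt d+\epsilon$. Therefore $1+\delta/2\le(1+\theta)/(1-\theta)$, which gives $\delta\le8\theta\le1/2$. Then $e^{-2\delta T}\le(1-\delta)^T\le1/16$. We have shown that
$$\delta\le8\epsilon/\sqrt d,\qquad \delta T\ge1. \tag{4}$$

By (1), $\mathrm{Cost}\ge\max\{N,\sqrt d/(8\epsilon)\}$. The middle term of $\mathcal C$ equals $N\omega^2=d/(\epsilon\omega^3)$. So the theorem is proved unless $\omega_0\le\omega\le d^{1/6}$, where $\omega_0\geq 4$ is a large constant fixed in Step 5. Assume that $\omega$ lies in this range. Since $N\ge d$, we have $\omega^5\epsilon\le1$, and hence
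$$\omega\epsilon\le1,\qquad \omega^4\eta\le\omega^4\delta\le8/\sqrt d. \tag{5}$$

Let $r=\lceil1/(\delta\omega^2)\rceil$, so that $\omega^{-2}\le r\delta\le2\omega^{-2}$. If $\tau<2r$, then (1) and (4) give $\mathrm{Cost}\ge NT/\tau\ge N\omega^2/4$, and we are done. From now on $\tau\ge2r$.

**Step 2: Moments.** Let $y_{k+1}=(1-\delta)y_k+\sqrt{2\delta}\,\xi_k$, with $y_0=x_0$. This Gaussian chain is independent of the batches, and $\|y_k^j\|_4\le C$.

Put $\mu_k=\max_{l\le k,\,j\le d}\|x_l^j\|_4$. We have $|v_{ik}^j(x)|\le\frac32|x_k^j-x^j_{\alpha_i(k)}|$, so (P1) and (T1) give $\|\zeta_k^j\|_4\le C\mu_k/\sqrt n$. Moreover,
$$x_{k+1}-y_{k+1}=-\delta\sum_{l\le k}(1-\delta)^{k-l}\zeta_l .$$
By (T1), $\|x_{k+1}^j-y_{k+1}^j\|_4\le C\sqrt\eta\,\mu_k$. As $\eta$ is small, induction gives $\mu_k\le C$ for all $k$. Thus
$$\|x_k^j\|_4\le C,\qquad\|\zeta_k^j\|_4\le C/\sqrt n,\qquad\|x_k^j-y_k^j\|_4\le C\sqrt\eta. \tag{6}$$
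By (P1), the first and third bounds also hold with $k$ replaced by $\alpha_i(k)$.

**Step 3: A martingale decomposition.** Let $U_j=\sin(\omega x_T^j)$, and define
$$\rho_k=(1-\delta)^{T-k},\qquad\gamma_k=e^{-\omega^2s_{T-k}^2/2},\qquad\phi_k(u)=\gamma_k\sin(\omega\rho_ku).$$
Then $\phi_T(u)=\sin(\omega u)$, and $\phi_k(u)=\mathbb E\,\phi_{k+1}\big((1-\delta)u+\sqrt{2\delta}\,\xi\big)$ for $\xi\sim\mathcal N(0,1)$. With $\delta'=\delta/(1-\delta)$, it follows that
$$\mathbb E[\phi_{k+1}(x_{k+1}^j)\mid\mathcal F_k,S_k]=\phi_k(x_k^j-\delta'\zeta_k^j).$$
Telescoping and using Taylor's theorem, we obtain $U_j=\phi_0(1)+G_j+H_j+\Theta_j$, where
$$G_j=\sum_{k<T}\big(\phi_{k+1}(x_{k+1}^j)-\phi_k(x_k^j-\delta'\zeta_k^j)\big),\qquad H_j=-\delta'\sum_{k<T}\phi_k'(x_k^j)\,\zeta_k^j,$$
$$|\Theta_j|\le\tfrac12\delta'^2\sum_{k<T}\omega^2\gamma_k\rho_k^2\,(\zeta_k^j)^2 .$$
The $G_j$ and $H_j$ are centered. The coordinates of $\xi_k$ are independent, so the $G_j$ are orthogonal to one another. They are also orthogonal to every $H_{j'}$.

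Put $u_k=1-\rho_k^2$. Then $s_{T-k}^2\ge u_k$ and $u_k-u_{k+1}\ge\delta\rho_k^2$. Hence
$$\sum_{k<T}\delta\,\omega^2\gamma_k\rho_k^2\le\int_0^1\omega^2e^{-\omega^2u/2}\,du\le2 .$$
Together with (6), this gives
$$\|H_j\|_2^2\le C\eta,\qquad\|\Theta_j\|_2\le C\eta. \tag{7}$$

**Step 4: Accuracy makes $\sum_jH_j$ small.** Let $\nu^2\le1$ be the variance of $\sin(\omega\xi)$ for $\xi\sim\mathcal N(0,1)$. Couple $x_T$ optimally with $p^*$, whose coordinates are independent. The map $x\mapsto(\sin\omega x^j)_j$ is $\omega$-Lipschitz, so
$$\Big(\sum_j\operatorname{Var}U_j\Big)^{1/2}\ge\nu\sqrt d-\omega\epsilon,\qquad\Big(\operatorname{Var}\sum_jU_j\Big)^{1/2}\le\nu\sqrt d+\omega\epsilon\sqrt d .$$
We have $\|G_j\|_2^2+\|H_j\|_2^2=\operatorname{Var}(U_j-\Theta_j)$ and $|U_j|\le1$. So (7) gives $\|G_j\|_2^2\ge\operatorname{Var}U_j-C\eta$. Summing over $j$,
$$\sum_j\|G_j\|_2^2\ge\nu^2d-2\omega\epsilon\sqrt d-C\eta d .$$
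On the other hand,
$$\sum_j\|G_j\|_2^2+\Big\|\sum_jH_j\Big\|_2^2=\operatorname{Var}\sum_j(U_j-\Theta_j)\le\big(\nu\sqrt d+\omega\epsilon\sqrt d+C\eta d\big)^2 .$$
Subtracting, and using $\omega\epsilon\le1$ and $\eta\sqrt d\le8$, we find
$$\Big\|\sum_jH_j\Big\|_2^2\le C\big(\omega\epsilon d+\eta d^{3/2}\big). \tag{8}$$

**Step 5: Old anchors make $\sum_jH_j$ large.** Define
$$\Lambda_k(x)=\frac\omega N\sum_{i,j}\sigma_i\cos(\omega\rho_kx_k^j)\,v_{ik}^j(x).$$
For an $\mathcal F_k$-measurable vector $q$, the conditional variance of $\langle q,\zeta_k\rangle$ is $1/n$ times the empirical variance of the numbers $\langle q,v_{ik}(x)\rangle$. The $\sigma_i$ have mean zero and variance at most one, so that empirical variance is at least $\big(\frac1N\sum_i\sigma_i\langle q,v_{ik}(x)\rangle\big)^2$. Take $q=(\phi_k'(x_k^j))_j$. Orthogonality of martingale increments and Jensen's inequality give
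$$\Big\|\sum_jH_j\Big\|_2^2\ge\frac{\delta^2}n\sum_{k<T}\gamma_k^2\rho_k^2\,\big(\mathbb E\Lambda_k(x)\big)^2. \tag{9}$$

Consider $T-2r\le k<T$. For these $k$ we have $\delta k\ge1/2$, $k\ge r$, $\rho_k\ge1-4/\omega^2\ge1/2$ and $\gamma_k\ge e^{-4}$. Call such a $k$ *stale* if $\mathbb P(k-\alpha_i(k)\ge r)\ge1/2$. At least $r$ of them are stale:

- For SAGA, all are, because $(1-1/N)^{n(r-1)}\ge1-r/\tau\ge1/2$.
- For SVRG, the $2r$ residues of $k$ modulo $\tau$ are distinct, so at most $r$ of them are below $r$.

Fix a stale $k$. By (6), Cauchy–Schwarz and (5),
$$|\mathbb E\Lambda_k(x)-\mathbb E\Lambda_k(y)|\le C\omega^2\sqrt\eta\,d\le Cd^{3/4}.$$
Writing $\alpha=\alpha_i(k)$, we have
$$v_{ik}^j(y)=y_k^j-y_\alpha^j+\frac{\sigma_i}{2\omega}\big(\cos\omega y_k^j-\cos\omega y_\alpha^j\big).$$
The linear part contributes nothing to $\mathbb E\Lambda_k(y)$, by (P1) and $\sum_i\sigma_i=0$. Therefore
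$$\mathbb E\Lambda_k(y)=\frac d2\Big(\frac1N\sum_i\sigma_i^2\Big)\,\mathbb E[\chi(k)-\chi(\alpha)],\qquad\chi(l)=\mathbb E\big[\cos(\omega\rho_ky_k^1)\cos(\omega y_l^1)\big].$$

Write $2\chi(l)=\chi_-(l)+\chi_+(l)$, where $\chi_\pm(l)=\mathbb E\cos\big(\omega(\rho_ky_k^1\pm y_l^1)\big)$. A Gaussian $V$ satisfies $|\mathbb E\cos V|\le e^{-\operatorname{Var}V/2}$, and $s_j^2\ge1-e^{-2\delta j}$. This yields three estimates.

- For all $l\le k$, the variables $y_k^1$ and $y_l^1$ are nonnegatively correlated. So $|\chi_+(l)|\le e^{-\omega^2\rho_k^2s_k^2/2}\le e^{-\omega^2/16}$.
- We have $\chi_-(k)\ge1-\frac12\omega^2(1-\rho_k)^2\|y_k^1\|_2^2\ge1-C/\omega^2$.
- Always $\chi_-(l)\le1$. If $k-l\ge r$, then conditioning on $y_l$ gives $\chi_-(l)\le e^{-\omega^2\rho_k^2s_r^2/2}\le e^{-1/8}$, since $s_r^2\ge\omega^{-2}$.

Hence $\mathbb E[\chi(k)-\chi(\alpha)]\ge\frac14(1-e^{-1/8})-C/\omega^2$. Fix $\omega_0$ so that this is at least a positive constant. Then $\mathbb E\Lambda_k(x)\ge cd$ for every stale $k$, and (9) gives
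$$\Big\|\sum_jH_j\Big\|_2^2\ge c\,\frac{r\delta^2d^2}n\ge c\,\frac{\eta d^2}{\omega^2}. \tag{10}$$

**Step 6: Conclusion.** Since $\omega^2\le d^{1/3}$, the term $C\eta d^{3/2}$ in (8) is at most half the right side of (10). Thus $\eta\le C\omega^3\epsilon/d=C/(N\omega^2)$. By (1) and (4), $\mathrm{Cost}\ge nT\ge1/\eta\ge cN\omega^2$. ∎

## B Proof of the Upper Bound

**Proof Overview and Techniques.** We divide each gradient error equally among the remaining steps and treat the pieces as a small drift added to the diffusion. This is related to the shifted couplings of Arnaudon et al. (2006) and Altschuler and Chewi (2023). Here the drift is centered and depends on the hidden batches. Only its conditional mean given the path affects the law of the path. That mean is controlled by the Frobenius norm of a covariance matrix, which Lemma B.1 shows to be much smaller than its trace.

In this appendix $C$ depends only on $\kappa$ and on the order $p\ge2$ of the moment being bounded. We take $c_\kappa\le1/(2\kappa)$.

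Under a measure $\mathbb Q$, let $Z$ be a stationary Langevin diffusion on $[0,T\delta]$, driven by a Brownian motion $\tilde B$ and independent of the batches. Put $z_k=Z_{k\delta}$. Norms are taken under $\mathbb Q$ unless marked otherwise. The symbol $\mathbb E_S$ denotes the average over the batches under $\mathbb Q$, with $Z$ fixed.

### B.1 Gradient errors at different times are nearly orthogonal

The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng (1988). Naor et al. (2006) used its discrete form in a similar way to study Markov type.

**Lemma B.1.** *Write $v_l=v_{il}(z)$. Then $\|v_l\|_p\le C\sqrt{td}$. For all weights $0\le w_0\le\dots\le w_k$,*
$$\Big\|\sum_{l\le k}w_l^2\,v_lv_l^\top\Big\|_4^2\le Ct^2d\Big(\sum_{l\le k}w_l^2\Big)^2+C\,\frac{t^3d^2}\delta\sum_{l\le k}w_l^4 .$$

*Proof.* Condition on the batches. Let $I_l=(\alpha_i(l)\delta,\,l\delta]$, and let $t_l$ be its length. By reversibility, $\check Z_s=Z_{T\delta-s}$ is also a stationary Langevin diffusion, driven by a Brownian motion $\check B$ in its own filtration. Apply Itô's formula to $\nabla f_i(Z)$ and to $\nabla f_i(\check Z)$, and subtract. The drift terms cancel, leaving
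$$v_l=\frac{F_l-\check F_l}{\sqrt2},\qquad F_l=\int_{I_l}\nabla^2f_i(Z_s)\,d\tilde B_s,\qquad\check F_l=\int_{T\delta-I_l}\nabla^2f_i(\check Z_s)\,d\check B_s .$$
This is immediate for smooth $f_i$. It extends to $C^2$ functions with bounded Hessian by mollification.

By (T1), $\|F_l\|_p$ and $\|\check F_l\|_p$ are at most $C\sqrt{t_ld}$. Also $v_lv_l^\top\preceq F_lF_l^\top+\check F_l\check F_l^\top$, and the Frobenius norm is monotone on positive semidefinite matrices. So it suffices to treat $F$; the argument for $\check F$ is the same in reversed time. By Minkowski's inequality,
$$\Big\|\sum_lw_l^2F_lF_l^\top\Big\|_4^2\le\sum_{l,m}w_l^2w_m^2\,\|\langle F_l,F_m\rangle\|_4^2 .$$

Let $m\le l$. There are two cases.

- If $m\le\alpha_i(l)$, then $I_m$ and $I_l$ are disjoint. The inner product is a scalar stochastic integral over the later interval, whose integrand has norm at most $\kappa$ times that of the earlier vector. So (T1) gives $\|\langle F_l,F_m\rangle\|_4^2\le Ct_lt_md$.
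- Otherwise (P2) gives $t_m\le t_l$, and Hölder's inequality gives $\|\langle F_l,F_m\rangle\|_4^2\le Ct_l^2d^2$. For each $l$ there are $t_l/\delta$ such indices $m$, and each has $w_m\le w_l$.

The sum is therefore at most $Cd(\sum_lw_l^2t_l)^2+Cd^2\delta^{-1}\sum_lw_l^4t_l^3$. Finally, (P3) gives $\|t_l\|_p\le Ct$. Both claims follow by removing the conditioning and using Minkowski's inequality. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Spreading the errors.** Let $A_k=\nabla^2f(z_k)$. Put $J_{l,k}=(I-\delta A_k)\cdots(I-\delta A_{l+1})$, with $J_{k,k}=I$. Then $\|J_{l,k}\|_{\rm op}\le(1-\delta)^{k-l}$. Telescoping the product gives, for any vectors or matrices $y_l$,
$$\sum_{l\le k}J_{l,k}\,y_l=\sum_{l\le k}y_l-\delta\sum_{m=1}^kJ_{m,k}A_m\sum_{l<m}y_l,\qquad\delta\sum_{m=1}^k\|J_{m,k}A_m\|_{\rm op}\le\kappa. \tag{11}$$

For $0\le k<T$, write $j=T-k$ and define
$$w_k=\frac\delta j,\qquad\beta_k=\frac\delta{j(1+j\delta)},\qquad D_k=-\sum_{l\le k}w_lJ_{l,k}\,\zeta_l(z),\qquad R_{k+1}=(j-1)D_k,$$
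with $R_0=0$. Note that $\sum_k\beta_k\le\delta\ell$ and $R_T=0$. The definitions give
$$R_{k+1}+D_k=(I-\delta A_k)R_k-\delta\zeta_k(z). \tag{12}$$

By Lemma B.1 and (T1), $\|\zeta_l(z)\|_p^2\le Ctd/n$. Given $Z$, the summands of $D_k$ are martingale differences with respect to the batches. We also have
$$\sum_{l\le k}w_l^2(1-\delta)^{2(k-l)}\le\min\{2\delta^2/j,\ \delta/j^2\}\le3\delta\beta_k ,$$
and $(j-1)w_l\le\delta$ for $l\le k$. So (T1) gives
$$\mathbb E_SD_k=0,\qquad\|D_k\|_p\le C\sqrt{a\beta_k},\qquad\|R_k\|_p\le C\sqrt a. \tag{13}$$

**Step 2: The covariance of the drift.** Let $\Gamma_k=\mathbb E_S[D_kD_k^\top]$ and $\Sigma_l=\mathbb E_S[\zeta_l(z)\zeta_l(z)^\top]$. Then
$$\Gamma_k=\sum_{l\le k}w_l^2J_{l,k}\Sigma_lJ_{l,k}^\top,\qquad\Sigma_l\preceq\frac1{nN}\sum_i\mathbb E_S\big[v_{il}(z)v_{il}(z)^\top\big].$$
Apply (11) with $y_l$ the $d\times d(k+1)$ matrix whose $l$th block is $w_l\Sigma_l^{1/2}$ and whose other blocks vanish. Use the Schatten 4-norm $Y\mapsto|YY^\top|^{1/2}$, which does not increase when blocks are deleted. We obtain
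$$|\Gamma_k|\le(1+\kappa)^2\Big|\sum_{l\le k}w_l^2\Sigma_l\Big| .$$
Now $\sum_{l\le k}w_l^2\le2\delta^2/j$ and $\sum_{l\le k}w_l^4\le2\delta^4/j^3$. Jensen's inequality and Lemma B.1 give
$$\|\Gamma_k\|_4^2\le C\eta^2\Big(\frac{t^2d\,\delta^2}{j^2}+\frac{t^3d^2\delta}{j^3}\Big). \tag{14}$$

**Step 3: A change of measure.** Truncate the drift by setting $\bar D_k=D_k\mathbf 1\{|D_k|^2\le\beta_k/\ell\}$. For $q=1,2$ we have $|D_k-\bar D_k|\le|D_k|^{1+q}(\ell/\beta_k)^{q/2}$. So (13) gives
$$\|D_k-\bar D_k\|_p\le C\sqrt{a\beta_k}\,\min\{\sqrt{a\ell},\,a\ell\}. \tag{15}$$

Let $b_s=\bar D_k/\delta$ for $s\in[k\delta,(k+1)\delta)$. This process is adapted to the filtration generated by $Z$ and all the batches. Define
$$X_s=\frac1{\sqrt2}\int_0^s\langle b,d\tilde B\rangle,\qquad\mathcal E_s=\exp\big(X_s-\tfrac12[X]_s\big).$$
Let $X^0$ be defined like $X$, with $D_k$ in place of $\bar D_k$.

The truncation ensures that $[X]_s\le1/2$. Thus $e^{|X_s|}$, $\mathcal E_s$ and $1/\mathcal E_s$ have all moments bounded by constants. By (13), (15) and (T1), each of $\|[X]_s\|_p$, $\|X_s\|_p^2$ and $\|X_s-X_s^0\|_p$ is at most $Ca\ell$. Since $|\mathcal E_s-1-X_s|\le C(X_s^2+[X]_s)e^{|X_s|}$, it follows that
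$$\|\mathcal E_s-1-X_s^0\|_p\le Ca\ell. \tag{16}$$

Let $d\mathbb P=\mathcal E_{T\delta}\,d\mathbb Q$. By Girsanov's theorem, $B_s=\tilde B_s-\int_0^sb/\sqrt2$ is a Brownian motion under $\mathbb P$. It is independent of $Z_0$ and the batches, whose joint law is unchanged. Moreover,
$$dZ_s=(-\nabla f(Z_s)+b_s)\,ds+\sqrt2\,dB_s. \tag{17}$$
By Cauchy–Schwarz, $\|Y\|_{L^p(\mathbb P)}\le C\|Y\|_{2p}$ for every $Y$. So the moment bounds above also hold under $\mathbb P$.

Under $\mathbb P$, run the algorithm with these batches and with $\sqrt\delta\,\xi_k=B_{(k+1)\delta}-B_{k\delta}$. Let $\mathcal F_k$ be generated by $Z_0$, the path of $B$ up to time $k\delta$, and $S_0,\dots,S_{k-1}$. Solving (17) one interval at a time shows that $z_k$ and $R_k$ are $\mathcal F_k$-measurable, as is $x_k$.

**Step 4: The algorithm stays close to $z_k+R_k$.** Norms in this step are taken under $\mathbb P$. Put $\tilde x_k=z_k+R_k$ and $e_k=x_k-\tilde x_k$. By (12) and (17),
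$$\tilde x_{k+1}=\tilde x_k-\delta\nabla f(\tilde x_k)-\delta\zeta_k(z)+\sqrt{2\delta}\,\xi_k-\psi_k+\varrho_k,$$
where $\psi_k=\sqrt2A_k\int_{k\delta}^{(k+1)\delta}(B_s-B_{k\delta})\,ds$ and
$$\varrho_k=\delta\big(\nabla f(\tilde x_k)-\nabla f(z_k)-A_kR_k\big)+(\bar D_k-D_k)-\Big(\int_{k\delta}^{(k+1)\delta}\big(\nabla f(Z_s)-\nabla f(z_k)\big)ds-\psi_k\Big).$$

We bound the three terms of $\varrho_k$ in $L^2$.

- The first is at most $C\delta La\le C\delta^2Ld$, by (A4) and (13).
- The second is at most $Ca^{3/2}\ell\sqrt{\beta_k}$, by (15).
- For the third, (T2) gives $\|\nabla f(Z_s)\|_p\le C\sqrt d$ and $\|Z_s-z_k\|_4\le C\sqrt{\delta d}$. Also $\|b_s\|_2\le C\sqrt{a/\delta}\le C\sqrt d$. By (A4), replacing $\nabla f(Z_s)-\nabla f(z_k)$ with $A_k(Z_s-z_k)$ costs $C\delta^2Ld$. By (17), what remains after subtracting $\psi_k$ is at most $C\delta^2\sqrt d$.

Thus
$$\|\varrho_k\|_2\le C\delta^2(\sqrt d+Ld)+Ca^{3/2}\ell\sqrt{\beta_k}.$$

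Subtracting the recursions for $x$ and $\tilde x$,
$$e_{k+1}=\big[e_k-\delta(\nabla f(x_k)-\nabla f(\tilde x_k))\big]+\big[\psi_k-\delta(\zeta_k(x)-\zeta_k(z))\big]-\varrho_k .$$
The first bracket has norm at most $(1-\delta)|e_k|$. The second is centered given $\mathcal F_k$, and $\|\psi_k\|_2^2\le C\delta^3d$.

Let $E_k=\|e_k\|_2^2$ and $\bar E_k=\sum_l\mathbb P(\alpha_1(k)=l)E_l$. Using $x_l-z_l=e_l+R_l$ with (A2), (P1) and (13), we get
$$\|\zeta_k(x)-\zeta_k(z)\|_2^2\le C(E_k+\bar E_k+a).$$
Young's inequality with parameter $\delta$, together with $a\le\delta d$, now gives
$$E_{k+1}\le(1-\delta)E_k+C_1\delta^2(E_k+\bar E_k)+\delta\Phi+C_1a^3\ell^2\beta_k/\delta,$$
where $\Phi=C_1\delta^2(\sqrt d+Ld)^2$ and $C_1$ depends only on $\kappa$.

Take $c_\kappa\le1/(10C_1)$. We claim that
$$E_k\le P_k:=e^{-k\delta/2}E_0+2\Phi+C_1a^3\ell^2\sum_{l<k}\beta_l/\delta .$$
Suppose this holds up to time $k$. Then (P3) and $t\le1$ give $\bar E_k\le4P_k$. Hence
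$$E_{k+1}\le(1-\delta/2)P_k+\delta\Phi+C_1a^3\ell^2\beta_k/\delta\le P_{k+1},$$
which proves the claim. Since $R_T=0$ and $E_0=W_2^2(p^{(0)},p^*)$, we conclude that
$$\|x_T-z_T\|_2\le e^{-\delta T/4}W_2(p^{(0)},p^*)+C\delta(\sqrt d+Ld)+C(a\ell)^{3/2}. \tag{18}$$

**Step 5: The law of $z_T$ under $\mathbb P$ is close to $p^*$.** Let $\hat b_s=\mathbb E_{\mathbb P}[b_s\mid Z_u,\,u\le s]$. By (T3), equation (17) also holds with $\hat b$ in place of $b$ and with a Brownian motion $\hat B$ in the filtration of $Z$.

Let $Z'$ be the Langevin diffusion driven by $\hat B$, with $Z_0'=Z_0$. It is stationary. Strong convexity gives $|Z_{T\delta}-Z'_{T\delta}|\le\int_0^{T\delta}e^{-(T\delta-s)}|\hat b_s|\,ds$. Therefore
$$W_2(\mathrm{Law}_{\mathbb P}(z_T),p^*)\le\int_0^{T\delta}e^{-(T\delta-s)}\|\hat b_s\|_{L^2(\mathbb P)}\,ds. \tag{19}$$

Fix $s\in[k\delta,(k+1)\delta)$. Bayes' formula gives $\delta\hat b_s=\mathbb E_S[\bar D_k\mathcal E_s]/\mathbb E_S\mathcal E_s$. By Cauchy–Schwarz and Jensen's inequality,
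$$\delta^2\|\hat b_s\|_{L^2(\mathbb P)}^2=\mathbb E_{\mathbb Q}\frac{|\mathbb E_S[\bar D_k\mathcal E_s]|^2}{\mathbb E_S\mathcal E_s}\le\|\mathbb E_S[\bar D_k\mathcal E_s]\|_4^2\,\|1/\mathcal E_s\|_2\le C\|\mathbb E_S[\bar D_k\mathcal E_s]\|_4^2 .$$
Expand
$$\bar D_k\mathcal E_s=D_k+D_kX_s^0+(\bar D_k-D_k)\mathcal E_s+D_k(\mathcal E_s-1-X_s^0).$$
The first term vanishes under $\mathbb E_S$. By (13), (15) and (16), the last two have $L^4$ norm at most $Ca^{3/2}\ell\sqrt{\beta_k}$.

For the second term, the martingale structure of $D_k$ gives $\mathbb E_S[D_kD_l^\top]=J_{l,k}\Gamma_l$ for $l\le k$. Hence
$$\mathbb E_S[D_kX_s^0]=\frac1{\sqrt2\,\delta}\sum_{l\le k}J_{l,k}\,\Gamma_l\big(\tilde B_{s\wedge(l+1)\delta}-\tilde B_{l\delta}\big).$$
The matrix $\Gamma_l$ depends only on $z_0,\dots,z_l$. Once (11) removes the factors $J_{l,k}$, the partial sums form a martingale. So (T1) and (14) give
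$$\|\mathbb E_S[D_kX_s^0]\|_4^2\le\frac C\delta\sum_{l\le k}\|\Gamma_l\|_4^2\le C\eta^2\Big(\frac{t^2d\,\delta}j+\frac{t^3d^2}{j^2}\Big).$$

Insert these bounds into (19), using $\beta_k\le\delta/j$ and
$$\sum_{j\ge1}e^{-(j-1)\delta}\sqrt{\delta/j}\le C,\qquad\sum_{j\ge1}e^{-(j-1)\delta}/j\le C\ell .$$
We obtain
$$W_2(\mathrm{Law}_{\mathbb P}(z_T),p^*)\le C\big(\eta t\sqrt d+\ell\,\eta t^{3/2}d+\ell\,a^{3/2}\big). \tag{20}$$

Finally, $\eta t\sqrt d\le\delta\sqrt d$ and $a^{3/2}=\eta t^{3/2}d\sqrt{\eta d}$. Adding (18) and (20) proves (3). ∎

## C Technical Results

**(T1) Martingale moments.** Let $p\ge2$. For martingale differences $Y_l$ in a Euclidean space, and for an adapted matrix process $A_s$,
$$\Big\|\sum_lY_l\Big\|_p^2\le C_p\sum_l\|Y_l\|_p^2,\qquad\Big\|\int A_s\,dB_s\Big\|_p^2\le C_p\int\|A_s\|_p^2\,ds .$$
The constant does not depend on the dimension. These follow from the Burkholder–Davis–Gundy and Minkowski inequalities.

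**(T2) Moments of the target.** Under (A3), a point $Z\sim p^*$ satisfies $\|Z-x^*\|_2\le\sqrt d$ and $\|Z-x^*\|_p\le C_p\sqrt d$. The first bound follows by integration by parts. The second then follows from Gaussian concentration for strongly log-concave measures.

**(T3) Innovation theorem** (Liptser and Shiryaev, 2001, Chapter 7). Suppose that $dZ_s=\lambda_s\,ds+\sqrt2\,dB_s$, where $\lambda$ is adapted and $\int\mathbb E|\lambda_s|\,ds<\infty$. Let $\hat\lambda_s$ be a progressively measurable version of $\mathbb E[\lambda_s\mid Z_u,\,u\le s]$. Then $\big(Z_s-Z_0-\int_0^s\hat\lambda\big)/\sqrt2$ is a Brownian motion in the filtration of $Z$.
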